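# Termination over the Integers of Linear Programs with Nonlinear Constraints and a Fixed Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [20] Xia and Zhang showed that termination over the integers is undecidable for loops with polynomial conditions and update matrix $\mathrm{diag}(1,\dots,1,1/2)$. We ask for which fixed invertible rational $N\times N$ matrices this remains true. Let $\rho$ be the number of independent multiplicative relations among the eigenvalues. First, for every matrix with $\rho\ge\nu+3$, we reduce Hilbert's tenth problem over $\mathbb Q$ in $\nu$ unknowns to nontermination. By a recent preprint of Sun, termination is then undecidable whenever $\rho\ge30$. Independently of that preprint, it is undecidable for every symplectic matrix with distinct eigenvalues and $N\ge26$. Second, we decide termination, with arbitrary polynomial conditions, for diagonalizable integer matrices with $\rho\le1$. These are almost all integer matrices in each dimension. Finally, we give an exact criterion for decidability among diagonalizable rational matrices with $\rho\le1$ whose eigenvalues have degree at most $N-10$.

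## 1 Introduction

An undecidability proof for a class of loops usually works with one convenient update and says little about the others. For linear conditions this does not matter. Tiwari [19] decided termination of linear loops over the reals, and the integer case was settled in stages by Braverman [2], by Ouaknine, Sousa Pinto and Worrell [11], and by Hosseini, Ouaknine and Worrell [7].

In [20] Xia and Zhang studied the loop
$$\mathtt{P_1}:\qquad \textbf{while}\quad(P(X)>0)\quad\{X:=AX\},$$
where $P$ is a finite list of rational polynomials in $N$ variables and $A$ is a rational matrix. They proved that termination on all inputs in $\mathbb Z^N$ is undecidable, using $A=\mathrm{diag}(1,\dots,1,1/2)$. Over the reals they gave an algorithm under an assumption on leading coefficients. Hark, Frohn and Giesl [6] later treated a class of triangular updates with polynomial conditions. They decide termination over the reals, but only semi-decide nontermination over the integers.

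Here we fix an invertible $A$ and study the problem

> $\mathrm{Term}(A)$: given $P$, does $\mathtt{P_1}$ terminate on every input in $\mathbb Z^N$?

As in [20], the states after the input need not be integral. One might expect $\mathrm{Term}(A)$ to be undecidable for all large $A$, since it is undecidable whether the loop can even be entered. That expectation is wrong. The matrix of [20] has two unusual features: its eigenvalues satisfy many multiplicative relations, and the eigenvalue $1/2$ lets a loop condition recognize the first iteration. We call a factor of the characteristic polynomial with the latter effect a *clock* (Definition 2). Integer matrices have no clock.

Let $\rho(A)$ be the number of independent multiplicative relations. We prove the following.

First, many relations always make the problem hard. If $\rho(A)\ge\nu+3$, then Hilbert's tenth problem over $\mathbb Q$ in $\nu$ unknowns reduces to nontermination (Theorem 1). With Sun's preprint [17], $\mathrm{Term}(A)$ is undecidable for *every* $A$ with $\rho(A)\ge30$. For symplectic matrices with distinct eigenvalues and $N\ge26$, the classical problem over $\mathbb Z$ suffices (Corollary 1).

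Second, $\mathrm{Term}(A)$ is decidable, uniformly in $A$, if $A$ is diagonalizable, has no clock and satisfies $\rho(A)\le1$ (Theorem 5). So the undecidability theorem of [20] fails for almost every integer matrix (Corollary 2).

Finally, suppose $A$ is diagonalizable, $\rho(A)\le1$, and all eigenvalues have degree at most $N-10$. Then $\mathrm{Term}(A)$ is decidable if and only if $A$ has no clock (Corollary 3).

We know of no earlier undecidability result that covers all matrices with large $\rho$, and of no earlier algorithm over $\mathbb Z$ for arbitrary polynomial conditions and almost all integer matrices.

The algorithm starts from the leading terms of [20]. The use of $S$-unit estimates when a leading term has minimum zero, and the resulting semi-algebraic set of witnesses, come from [12] and [11]. In [11] that set is convex, which makes its integer points accessible. Ours is not convex, and we use its invariance under a large group instead. A second difficulty is that a rational matrix does not allow us to discard the beginning of a run, because the new starting point may not be integral. Theorem 4 determines, for diagonalizable matrices, exactly when this can be repaired.

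Section 2 contains the lower bounds. Section 3 presents the algorithm, then its subroutines, and ends with its correctness. Section 4 discusses the remaining cases, and Section 5 concludes.

## 2 Undecidability of $\mathtt{P_1}$ over $\mathbb Z$ for a Fixed Matrix

Throughout, $A$ is invertible and rational, with eigenvalues $\lambda_1,\dots,\lambda_N$ listed with multiplicity. We write $x^m=\prod_i x_i^{m_i}$.

**Definition 1.** Let $\Lambda=\{m\in\mathbb Z^N:\lambda^m\text{ is a root of unity}\}$, and let $\rho(A)$ be the rank of $\Lambda$.

We use three forms of Hilbert's tenth problem. It is undecidable whether an integer polynomial has a zero

- **(H1)** in $\mathbb N^9$ (Matiyasevich, see [8]);
- **(H2)** in $\mathbb Z^{11}$ (Sun [16]);
- **(H3)** in $\mathbb Q^{27}$ (Sun [17], building on [10]; see also [1]).

The sources for (H3) are recent preprints. It is used only for the last sentence of Theorem 1.

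### 2.1 Matrices with Many Relations

An *invariant* is a rational function $\psi$ with $\psi(AX)=\psi(X)$.

**Lemma 1.** *There are at least $\rho(A)-1$ algebraically independent invariants in $\mathbb Q(X)$, and at least $\rho(A)$ if $A$ is diagonalizable.*

*Proof.* We may allow algebraic coefficients. Indeed, such an invariant is algebraic over the field generated by the symmetric functions of its conjugates, and these are invariants in $\mathbb Q(X)$.

If $A$ is diagonalizable, take independent linear forms $z_i$ with $z_i(AX)=\lambda_iz_i(X)$. Linearly independent vectors $m$ with $\lambda^m=1$ give algebraically independent invariants $z^m$.

Otherwise write $A=S\exp(J)$, where $S$ is diagonalizable, $J\ne0$ is nilpotent and $SJ=JS$. Choose a basis $z_1,\dots,z_N$ of eigenforms of $S$ with $z_N\circ J\ne0$ and $z_N\circ J^2=0$. The function $t=z_N/(z_N\circ J)$ satisfies $t(AX)=t(X)+1$. Hence $\Phi(X)=\exp(-t(X)J)X$ satisfies $\Phi(AX)=S\Phi(X)$. On the hyperplane $z_N=0$ the map $\Phi$ is the identity, so the functions $z_i\circ\Phi$ with $i<N$ are algebraically independent. Now use the invariants $z^m\circ\Phi$ with $\lambda^m=1$ and $m_N=0$. ∎

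The values of the invariants at integer points may form a very thin set. The next lemma gives up one invariant in order to recover free coordinates.

**Lemma 2.** *Let $u=(u_1,\dots,u_{k+1})$ and $0\ne q\in\mathbb Q[u]$. Let $\psi_1,\dots,\psi_{k+1}\in\mathbb Q[u,1/q]$ be algebraically independent. Then there are a map*
$$\iota(y)=\Big(y_1,\dots,y_k,\ c_0+\sum_i c_iy_i\Big),\qquad c_i\in\mathbb Z,$$
*and rational polynomials $a_1,\dots,a_k,b$ and $h\ne0$ with the following property. If $h(y)\ne0$ and $u=\iota(y)$, then*
$$q(u)\ne0,\qquad b(\psi(u))\ne0,\qquad a_i(\psi(u))=b(\psi(u))\,y_i\quad(1\le i\le k).$$

*Proof.* Put $R=\mathbb Q[\psi]$ and $B=\mathbb Q[u,1/q]$. The generators of $B$ are algebraic over $R$, so $B[1/\delta]$ is a finite $R[1/\delta]$-module for some nonzero $\delta\in R$. Choose $u^0\in\mathbb Z^{k+1}$ at which $q$, $\delta$ and the Jacobian determinant of $\psi$ are nonzero. Let $\mathfrak m\subset R$ be the ideal generated by the $\psi_j-\psi_j(u^0)$. Then $B_{\mathfrak m}$ is finite over $R_{\mathfrak m}$. In particular, only finitely many complex $u$ satisfy $q(u)\ne0$ and $\psi(u)=\psi(u^0)$.

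Choose integers $c_i$ so that $\ell=u_{k+1}-c_0-\sum c_iu_i$ vanishes at $u^0$ and at no other of these points. Then $u^0$ is the only zero of $\mathfrak mB+\ell B$. By the Jacobian condition, $\mathfrak m$ generates the maximal ideal of the local ring at $u^0$. Therefore $B/(\mathfrak mB+\ell B)=\mathbb Q$, and Nakayama's lemma gives
$$B_{\mathfrak m}=R_{\mathfrak m}+\ell B_{\mathfrak m}.$$
So there are polynomials $a_i,b$ with $b(\psi)u_i-a_i(\psi)\in\ell B$ and $b(\psi(u^0))\ne0$. Take $d$ such that $q^db(\psi)$ is a polynomial, and put $h=(q^{d+1}b(\psi))\circ\iota$. This is nonzero because $u^0$ lies in the image of $\iota$. ∎

**Theorem 1.** *Suppose $\rho(A)\ge\nu+3$, or $A$ is diagonalizable and $\rho(A)\ge\nu+2$. From $f\in\mathbb Z[w_1,\dots,w_\nu]$ one can compute a single polynomial $P$ such that $\mathtt{P_1}$ is nonterminating over $\mathbb Z$ if and only if $f$ has a rational zero. Hence, by (H3), $\mathrm{Term}(A)$ is undecidable whenever $\rho(A)\ge30$.*

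*Proof.* Put $k=\nu+1$ and take independent invariants $\psi_1,\dots,\psi_{k+1}$ from Lemma 1. If $p/q$ is an invariant in lowest terms, then $q(X)$ divides $q(AX)$, which has the same degree. So substituting $AX$ multiplies $p$ and $q$ by the same nonzero constant. Multiplying the denominators together, we may write $\psi_j=p_j/q$, where $q$ and all $p_j$ have a common multiplier.

Some Jacobian minor of order $k+1$ is nonzero. Fix the other variables at integers so that this minor and $q$ remain nonzero, and apply Lemma 2. We regard $\iota$ as a map $\mathbb Z^k\to\mathbb Z^N$. For suitable positive integers $c,d$, the functions $H_i=c\,q^da_i(\psi)$ are integer polynomials. The vector $H=(H_1,\dots,H_k)$ has two properties:

- $H(AX)=\chi H(X)$ for a constant $\chi\ne0$;
- if $h(y)\ne0$, then $H(\iota(y))$ equals $y$ times a nonzero scalar.

Let $I=\{0,\dots,\deg h\}^\nu$. Let $F(y_1,\dots,y_k)$ be the homogenization of $\prod_{s\in I}f(w-s)$, with $w_i=y_i/y_k$. Define
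$$P(X)=H_k(X)^2\,\big(1-F(H(X))^2\big).$$

If $X\in\mathbb Z^N$ and $P(X)>0$, then $H_k(X)\ne0$ and $F(H(X))=0$. So $f$ has a rational zero.

Conversely, let $f(w)=0$ with $w\in\mathbb Q^\nu$. The polynomial $h(t(w+s),t)$ in $(s,t)$ is nonzero and has degree at most $\deg h$ in each $s_i$. For some $s\in I$ it is therefore a nonzero polynomial in $t$. Choose an integer $t\ne0$ such that $y=(t(w+s),t)$ is integral and $h(y)\ne0$. At $X=\iota(y)$ we have $H_k\ne0$ and $F(H)=0$. The update preserves both properties, so the loop runs forever. ∎

With suitable polynomial invariants, (H3) is not needed.

**Theorem 2.** *Suppose $A$ has nonconstant homogeneous invariants $\psi_1,\dots,\psi_{13}\in\mathbb Z[X]$ whose common complex zero set has codimension $13$. Then $\mathrm{Term}(A)$ is undecidable.*

*Proof.* Choose a rational subspace of dimension $13$ whose complex points meet this zero set only at $0$. Let $u_1,\dots,u_{13}$ be coordinates on it for a basis of integer vectors. The restrictions of the $\psi_j$ are forms with no nontrivial common zero. So $\mathbb Q[u]$ is finite over the ring they generate, and they are algebraically independent.

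Thus there are identities $M_i(u_i,\psi(u))=0$, where the $M_i$ are rational polynomials, monic in the first variable. Let $D$ be a common denominator of their coefficients. For $t\in\mathbb Z^{13}$, every rational root of $M_i(\cdot,t)$ lies in $D^{-1}\mathbb Z$. Apply Lemma 2 with $k=12$ and $q=1$.

Given $f\in\mathbb Z[y_1,\dots,y_{11}]$, put $\kappa=D+1$ and
$$\tilde f=f^2+\Big(y_{12}-\sum_{i=1}^{11}y_i^{\kappa^i}\Big)^2 .$$
Every zero of $\tilde f$ in $D^{-1}\mathbb Z^{12}$ is integral. To see this, suppose a prime $p$ divides the denominator of some $y_i$ with $i\le11$, and take $i$ maximal. Then $y_i^{\kappa^i}$ has $p$-adic valuation at most $-\kappa^i$. Every other term in the bracket has larger valuation, so the bracket cannot vanish.

For $t\in\mathbb Z^{13}$ with $b(t)\ne0$, put $y_i=a_i(t)/b(t)$ and consider the equations
$$M_i(y_i,t)=0\quad(1\le i\le12),\qquad \prod_{s\in\{0,\dots,\deg h\}^{12}}\tilde f(y-s)=0 .$$
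Clear denominators and add squares to get one equation $F(t)=0$ with integer coefficients. Put
$$P(X)=b(\psi(X))^2\,\big(1-F(\psi(X))^2\big).$$
This polynomial is an invariant, so the loop is nonterminating exactly when $P>0$ at some integer point.

Such a point gives a zero of $\tilde f$ in $D^{-1}\mathbb Z^{12}$, and hence an integer zero of $f$. Conversely, an integer zero of $f$ extends to an integer zero $y$ of $\tilde f$. Some $s$ has $h(y+s)\ne0$, and then $P>0$ at $\iota(y+s)$. Now apply (H2). ∎

**Corollary 1.** *$\mathrm{Term}(A)$ is undecidable for every rational symplectic matrix with distinct eigenvalues and $N\ge26$.*

*Proof.* Let $\omega$ be the symplectic form and $N=2g$. The eigenvalues $\pm1$ have even multiplicity in a symplectic matrix, so they do not occur. In a symplectic eigenbasis, the invariants $\psi_j=\omega(X,A^jX)$ are
$$\psi_j=\sum_{i=1}^g(\lambda_i^{-j}-\lambda_i^j)u_iv_i\qquad(1\le j\le g).$$
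The quotient $(\lambda^j-\lambda^{-j})/(\lambda-\lambda^{-1})$ is a monic polynomial of degree $j-1$ in $\lambda+\lambda^{-1}$. So the coefficient matrix is nonsingular, by Vandermonde's formula. The common zero set is therefore $\{u_iv_i=0\text{ for all }i\}$, of codimension $g$. Each homogeneous equation raises the codimension by at most one, so the first $13$ define a set of codimension $13$. Clear denominators and apply Theorem 2. ∎

### 2.2 Matrices with a Clock

**Definition 2.** A monic irreducible rational factor of the characteristic polynomial is *contracting*, *neutral* or *expanding* according as its constant term has modulus less than, equal to or greater than $1$. An algebraic number is *circular* if all its conjugates have modulus $1$ and it is not a root of unity. A *clock* of $A$ is either

1. a contracting factor, or
2. a product of distinct neutral factors such that some product of integer powers of its roots is circular.

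For example, $x-\frac12$ is a clock. So is $x^2-\frac65x+1$, whose roots are $(3\pm4\mathbf i)/5$. An integer matrix has no clock: it has no contracting factor, the roots of its neutral factors are units, and by Kronecker's theorem no algebraic integer is circular.

**Lemma 3.** *Suppose $A$ has a clock of degree $d$. Then there are a subspace $W\subseteq\mathbb Q^N$ of dimension $N-d$, a point $X_0\in\mathbb Z^N$, a list $P_0$ of integer polynomials and a polynomial $R\in\mathbb Z[X]$ such that:*

1. *if $X\in\mathbb Z^N$ and $P_0(X)>0$, then $R(X)=0$;*
2. *if $X\in X_0+W$, then $P_0(A^nX)>0$ for all $n\ge0$, and $R(A^nX)\ne0$ for all $n\ge1$.*

*Proof.* Let $\lambda_1,\dots,\lambda_d$ be the roots of the clock. Choose nonzero linear forms $z_i$ with $z_i(AX)=\lambda_iz_i(X)$, whose coefficients are algebraic integers of $\mathbb Q(\lambda_i)$. Take conjugate forms for conjugate roots. The forms are independent, and their common kernel $W$ is rational and $A$-invariant. The product $Q=z_1\cdots z_d$ lies in $\mathbb Z[X]$, and $Q(AX)=\delta Q(X)$ with $\delta=\lambda_1\cdots\lambda_d$.

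Suppose the clock is contracting, so $0<|\delta|<1$. Let $\mu$ be the least positive value of $|Q|$ on $\mathbb Z^N$, attained at $X_0$. Then
$$P_0=(Q^2,\ \mu^2+1-Q^2),\qquad R=\mu^2-Q^2$$
have the required properties.

Otherwise $|\delta|=1$ and $\lambda^e$ is circular for some $e\in\mathbb Z^d$. Fix $X_1\in\mathbb Z^N$ with $Q(X_1)\ne0$. Let $Z\subseteq\mathbb Q^N$ be the Zariski closure of $\bigcup_{n\ge0}(A^nX_1+W)$. Then $AZ\subseteq Z$ and $Z+W=Z$. By adding squares, $Z$ is the zero set of one $F\in\mathbb Z[X]$. Put $P_0=1-F^2$.

The function $Q^2$ is a nonzero constant on $Z$. For each Galois automorphism $\sigma$, the function $|\sigma(z(X)^e)|^2$ is a Laurent monomial in the $z_i(X)$. It is unchanged by $A$, since $|\sigma(\lambda^e)|=1$, so it too is constant on $Z$.

For $X\in Z\cap\mathbb Z^N$, each $z_i(X)$ is an algebraic integer dividing $Q(X_1)$. So the numbers $z(X)^e$ lie in a fixed number field, have a common denominator and have bounded conjugates. They therefore form a finite set $\mathcal B$. As $\lambda^e$ is not a root of unity, some $\beta_0\in\mathcal B$ satisfies $\beta_0\lambda^{ne}\notin\mathcal B$ for all $n\ge1$. Choose $X_0\in Z\cap\mathbb Z^N$ with $z(X_0)^e=\beta_0$.

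Write $e=e^+-e^-$ with $e^\pm\ge0$. Let $R$ be the product of the conjugates of $\prod_{\beta\in\mathcal B}(z^{e^+}-\beta z^{e^-})$, with denominators cleared. For $X\in Z$ we have $R(X)=0$ exactly when $z(X)^e\in\mathcal B$. Both properties follow. ∎

**Theorem 3.** *Suppose $A$ has a clock of degree at most $N-10$. If that clock is not contracting, suppose also that $A$ has an expanding factor. Then $\mathrm{Term}(A)$ is undecidable.*

*Proof.* Keep the notation of Lemma 3. For a contracting clock, put $Q_1=1$ and $\tau=R/(\mu^2(1-\delta^2))$.

Otherwise, build $Q_1$ from an expanding factor as $Q$ was built, so that $Q_1(AX)=\delta_1Q_1(X)$ with $|\delta_1|>1$. Its linear factors are independent of $z_1,\dots,z_d$, so $Q_1$ is not identically zero on $W$. Let $q$ be a common denominator of the entries of $A$. Choose $l$ with $|\delta_1|^l\ge q^{\deg R}$, and put $\tau=R^2Q_1^{2l}$. For integral $X$, a nonzero value $R(A^nX)$ has modulus at least $q^{-n\deg R}$.

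In both cases we obtain the following.

- $\tau(X)=0$ for every integral $X$ with $P_0(X)>0$.
- $\tau(A^nX)\ge1$ for all $n\ge1$, if $X\in X_0+W$ is integral and $Q_1(X)\ne0$.

Choose a primitive $v_0\in W\cap\mathbb Z^N$ with $Q_1(v_0)\ne0$. Extend it to a basis $v_0,v_1,\dots$ of $W\cap\mathbb Z^N$, and then to a basis of $\mathbb Z^N$. Let $\ell_1,\dots,\ell_9$ be the coordinates belonging to $v_1,\dots,v_9\in W$. Given an integer polynomial $f$ in nine variables, take the loop conditions
$$P_0>0,\qquad 1+(\tau-1)f(\ell_1,\dots,\ell_9)^2>0,\qquad \tau\ell_i^2+\ell_i+1>0\quad(1\le i\le9).$$

An integer point satisfying them has $\tau=0$. Hence $f(\ell)=0$ and all $\ell_i\ge0$.

Conversely, given a zero of $f$ in $\mathbb N^9$, choose an integral $X\in X_0+W$ with these coordinates $\ell_i$. After adding a multiple of $v_0$, we may assume $Q_1(X)\ne0$. The conditions hold at $X$. They hold at all later states, because there $P_0>0$ and $\tau\ge1$. Now apply (H1). ∎

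## 3 Complete Algorithm for Diagonalizable Matrices with No Clock and $\rho\le1$

In this section $A$ is diagonalizable. We construct a semi-algebraic set $E$ that contains an integer point exactly when the loop is nonterminating, provided $A$ has no clock. The set $E$ is invariant under a group of dimension $N-\rho(A)$. When $\rho(A)\le1$, the search for an integer point therefore reduces to equations of norm type.

### 3.1 General Expression for $P(A^nX)$

Identify $\mathbb Q^N$ with a product $K=K_1\times\dots\times K_s$ of number fields, one for each irreducible factor of the characteristic polynomial, counted with multiplicity. Then $A$ is multiplication by an element $\lambda\in K^*$, and $\mathbb Z^N$ is a lattice $M$. Let $O$ be the product of the rings of integers. After scaling the identification,
$$qO\subseteq M\subseteq O$$
for some positive integer $q$.

Let $\Omega\subset\mathbb C$ be the splitting field and $\Gamma$ its Galois group. We use the $N$ homomorphisms $K\to\Omega$ as coordinates. The group $\Gamma$ permutes them, and its orbits, called *blocks*, correspond to the fields $K_j$. A bar denotes the action of complex conjugation. Thus
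$$K=\{x\in\Omega^N:\sigma(x_i)=x_{\sigma i}\text{ for all }\sigma,i\},\qquad K_{\mathbb R}=\{x\in\mathbb C^N:\overline{x_i}=x_{\bar i}\}\cong\mathbb R^N .$$

The lattice $\Lambda$ is $\Gamma$-stable, and $\mathbb Z^N/\Lambda$ is torsion-free. So
$$G=\{g\in(\mathbb C^*)^N:g^m=1\text{ for all }m\in\Lambda\}$$
is a torus defined over $\mathbb Q$, of dimension $N-\rho(A)$, with $G(\mathbb Q)=G\cap K$ and $G(\mathbb R)=G\cap K_{\mathbb R}$. The group $G(\mathbb R)$ is a product of copies of $\mathbb R^*$, $\mathbb C^*$ and the circle. Its identity component $G^0$ is therefore its set of squares.

Fix $T\ge1$ with $\gamma=\lambda^T\in G^0$. Let $\mathcal P$ be the list of the polynomials $P_j(\lambda^tx)$ with $0\le t<T$. An input $x$ is nonterminating exactly when $p(\gamma^nx)>0$ for all $p\in\mathcal P$ and all $n\ge0$. It is *eventually nonterminating* if this holds for all large $n$.

For a class $c\in\mathbb Z^N/\Lambda$, let $p_c$ be the sum of the terms of $p$ whose exponents lie in $c$. Then
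$$p(gx)=\sum_cp_c(x)\,g^c\qquad(g\in G).$$

**Definition 3.** Among the classes $c$ with $p_c(x)\ne0$, let $C(p,x)$ consist of those for which $|\gamma^c|$ is largest. The *leading part* of $p$ at $x$ is
$$L_{p,x}(g)=\sum_{c\in C(p,x)}p_c(x)\,g^c .$$
Let $E$ be the set of $x\in K_{\mathbb R}$ such that, for every $p\in\mathcal P$, the set $C(p,x)$ is nonempty and $L_{p,x}\ge0$ on $G^0$.

Since $\overline{p_c(x)}=p_{\bar c}(x)$, the leading part is real on $G(\mathbb R)$. For $g'\in G^0$ we have $C(p,g'x)=C(p,x)$ and $L_{p,g'x}(g)=L_{p,x}(gg')$. Hence $E$ is $G^0$-invariant.

### 3.2 Main Algorithm

**Algorithm** `IntegerTermination`. The input is $P$ and a diagonalizable invertible $A$ with no clock and $\rho(A)\le1$.

- **Step 0.** Compute $K$, $M$, a basis of $\Lambda$, and $T$.
- **Step 1.** Compute a quantifier-free description of $E$.
- **Step 2.** Decide whether $E\cap M$ is empty.
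- **Step 3.** Return "terminating" if it is empty, and "nonterminating" otherwise.

A basis of the multiplicative relations among given algebraic numbers is computable [9], which gives Step 0. Definition 3 is a first-order formula over the reals with algebraic coefficients, so Step 1 is quantifier elimination [18]. Step 2 occupies the next two subsections.

**Example 1.** Let $A=\begin{bmatrix}2&3\\1&2\end{bmatrix}$ act on $(u,v)$. For an integer $b\ne0$, take the conditions
$$u>0,\qquad 100-(u^2-3v^2-b)^2u^2>0 .$$
Here $K=\mathbb Q(\sqrt3)$, $x_{1,2}=u\pm v\sqrt3$ and $\Lambda=\mathbb Z(1,1)$. If $x_1\ne0$ and $x_1x_2\ne b$, the leading part of the second polynomial is negative. So the points of $E$ with $x_1\ne0$ are those with $x_1>0$ and $x_1x_2=b$. The only integer point with $x_1=0$ is $0$, which is not in $E$.

For $b=-2$, the point $(1,1)$ lies in $E$ and is nonterminating. For $b=2$, reduction modulo $3$ shows that $E$ has no integer point. That loop terminates over $\mathbb Z$, although it can be entered at $(1,0)$ and does not terminate over $\mathbb R$.

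### 3.3 Check Whether a Monomial Equation Is Solvable

The following is the usual $S$-unit method for norm equations; compare [15].

**Lemma 4.** *Let $\Lambda=\mathbb Zm$ with $m\ne0$. Given a nonzero algebraic number $\beta$, one can decide whether $x^m=\beta$ has a solution $x\in K^*$.*

*Proof.* We may assume $\beta\in\Omega$. Compute a finite set $S$ of rational primes with three properties: it contains the primes that ramify in $\Omega$; the number $\beta$ is an $S$-unit; and the primes above $S$ generate the class group of every subfield of $\Omega$. We claim that any solution can be replaced by one whose coordinates are $S$-units.

Let $x$ be a solution. Let $\mathfrak P$ be a prime of $\Omega$ above a rational prime outside $S$, with decomposition group $D$. The vector $y=(v_{\mathfrak P}(x_i))_i$ is $D$-invariant and orthogonal to $m$. The prime of $\Omega^D$ below $\mathfrak P$ extends to $\mathfrak P$ itself. So some $\pi\in\Omega^D$ has valuation $1$ at $\mathfrak P$, and valuation $0$ at all other primes not above $S$. Define
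$$g_i=\prod_{\sigma\in\Gamma/D}\sigma(\pi)^{\,y_{\sigma^{-1}i}} .\tag{1}$$
Then $\sigma(g_i)=g_{\sigma i}$ for all $\sigma$, so $g\in K^*$. Also $g^m=1$, since $y$ is orthogonal to the $\Gamma$-stable lattice $\Lambda$.

At every conjugate of $\mathfrak P$, the numbers $g_i$ and $x_i$ have the same valuation. At all other primes not above $S$, the $g_i$ are units. Replacing $x$ by $x/g$ finitely many times proves the claim.

Class groups, generators of $S$-unit groups, and the exponents of a given $S$-unit in those generators are computable [3]. The equation thus becomes a system of linear equations and congruences over $\mathbb Z$. ∎

### 3.4 Check Whether $E$ Contains an Integer Point

**Lemma 5.** *Let $\rho(A)\le1$. Given a $G^0$-invariant semi-algebraic set $E\subseteq K_{\mathbb R}$ with algebraic coefficients, one can decide whether $E$ meets $M$.*

*Proof.* Each component $x^{(j)}\in K_j$ of a point of $M$ is zero or invertible. We test $0$ directly, and treat separately each nonempty set of blocks on which $x$ may be supported. The relations supported on such a set have rank at most $1$. The torus they define is the projection of $G$, and $G^0$ projects onto its real identity component. So it suffices to treat the case $E\subseteq K_{\mathbb R}^*$.

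If $\Lambda=0$, then $E$ is a union of connected components of $K_{\mathbb R}^*$. These are open cones, so $E$ meets $M$ if and only if it is nonempty.

Now let $\Lambda=\mathbb Zm$ with $m\neq0$. Put $\chi(x)=x^m$, and let $b_j$ be the sum of the entries of $m$ on the $j$-th block.

*Case 1: the $b_j$ are all zero, or both signs occur.* There are positive integers $a_j$ with $\sum a_jb_j=0$. For $t>0$, the element with components $t^{a_j}$ lies in $G^0$. If $t$ is a sufficiently divisible integer, it moves any given point of $K^*$ into $qO\subseteq M$. So we need only decide whether $E$ meets $K^*$.

Every nonempty fibre of $\chi|_E$ has dimension $N-1$. If the semi-algebraic set $\chi(E)$ is infinite, then $E$ has dimension $N$, and so contains a rational point.

Otherwise, compute the finitely many algebraic numbers $\beta\in\chi(E)$. For each of them, $\chi^{-1}(\beta)$ is a coset of $G(\mathbb R)$, and $E$ meets it in a nonempty relatively open set. By the real approximation theorem, the rational points of a connected linear algebraic group over $\mathbb Q$ are dense in its real points [13, Theorem 7.7]. So if the coset has a rational point, it has one in $E$. Lemma 4 finishes this case.

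*Case 2: up to the sign of $m$, all $b_j\ge0$ and some $b_j>0$.* Each $\sigma\in\Gamma$ sends $m$ to $\pm m$ and preserves the $b_j$, so it fixes $m$. Hence
$$\chi(x)=\prod_jN_{K_j/\mathbb Q}\big(x^{(j)}\big)^{k_j}$$
with integers $k_j\ge0$, not all zero. The group $G^0$ consists of all $g\in K_{\mathbb R}^*$ that are positive at the real embeddings and satisfy $\chi(g)=1$. Membership in $E$ therefore depends only on the signs at the real embeddings and on $|\chi(x)|$.

Suppose $|\chi|$ is unbounded on $E$. Then, in some component of $K_{\mathbb R}^*$, the set $E$ contains every point with large $|\chi|$. A large multiple of a lattice point of that component lies in $E$.

Otherwise compute a bound $B$ for $|\chi|$ on $E$. Let $x\in E\cap M$. The norms of its components are nonzero integers.

- If $k_j>0$, the norm of $x^{(j)}$ has modulus at most $B$. We may multiply $x^{(j)}$ by any totally positive unit congruent to $1$ modulo $q$, and stay in $E\cap M$. These units have finite index, and there are finitely many ideals of norm at most $B$. So $x^{(j)}$ may be taken from a computable finite set.
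- If $k_j=0$, we may replace $x^{(j)}$ by any nonzero algebraic integer of $K_j$ with the same signs and the same residue modulo $q$. Again a computable finite set suffices.

It remains to test finitely many points. ∎

### 3.5 Correctness

The next three lemmas and Theorem 4 need no restriction on $\rho(A)$.

**Lemma 6.** *Every eventually nonterminating $x\in K_{\mathbb R}$ lies in $E$.*

*Proof.* Fix $p\in\mathcal P$. The set $C=C(p,x)$ is nonempty, since otherwise $p(\gamma^nx)=0$ for all $n$. Suppose $L_{p,x}(g)<0$ for some $g\in G^0$. Write $|g|$ for the vector of moduli.

If $e$ represents a difference of two classes in $C$, then $\gamma^{e+\bar e}=1$. Hence $e+\bar e\in\Lambda$, and so $|g^e|=1$. Thus $|g^c|$ is the same for all $c\in C$, and $L_{p,x}(g/|g|)<0$.

If $(\gamma/|\gamma|)^m=1$, then $\gamma^m$ is real, so $m-\bar m\in\Lambda$. The character $m$ is then real on $G(\mathbb R)$ and positive on $G^0$. Hence $(g/|g|)^m=1$. By Kronecker's density theorem, $g/|g|$ is a limit point of the sequence $(\gamma/|\gamma|)^n$.

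Let $r=|\gamma^c|$ for $c\in C$. Then
$$p(\gamma^nx)=r^n\big(L_{p,x}((\gamma/|\gamma|)^n)+o(1)\big).$$
This is negative for infinitely many $n$, a contradiction. ∎

**Lemma 7** (Evertse [5]; van der Poorten and Schlickewei [14]). *Let $\Delta$ be a finitely generated subgroup of $\Omega^*$, and let $k\ge1$ and $\varepsilon>0$.*

1. *Up to scaling, only finitely many $(t_1,\dots,t_k)\in\Delta^k$ have sum zero and no vanishing proper nonempty subsum.*
2. *There is $\kappa>0$ such that every $(t_1,\dots,t_k)\in\Delta^k$ with no vanishing nonempty subsum satisfies*
$$|t_1+\dots+t_k|\ge\kappa\,\max_i|t_i|\cdot\exp\big(-\varepsilon\max_i\mathrm{ht}(t_i)\big),$$
*where $\mathrm{ht}$ is the absolute logarithmic height.*

We now need integral substitutes for the powers $\gamma^n$. Let
$$\mathcal G=G^0\cap(1+qO).$$
Every element of this monoid maps $E\cap M$ into itself. If $g\in G\cap O$ is invertible modulo $q$, then $g^{2\,\#(O/qO)^*}\in\mathcal G$.

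Put $w=(\log|\gamma_i|)_i$, and let $w'$ be the average of $w$ under $\Gamma$. Both vectors are orthogonal to $\Lambda$. The vector $w'$ is constant on each block. Its value there is negative, zero or positive according as the corresponding factor is contracting, neutral or expanding.

**Lemma 8.** *If $A$ has no contracting factor, there are $g_n\in\mathcal G$ $(n\ge1)$ with $\log|g_n|=nw+O(1)$. Their coordinates are units times powers of $q+1$, and have height $O(n)$.*

*Proof.* The nonnegative vectors that are constant on blocks and orthogonal to $\Lambda$ form a rational polyhedral cone containing $w'$. Write $w'$ as a nonnegative combination of integer vectors in this cone. Rounding the coefficients gives integer vectors $y_n$ in the cone with
$$y_n\log(q+1)=nw'+O(1).$$
The element $(q+1)^{y_n}$, formed coordinatewise, lies in $\mathcal G$.

The vector $w''=w-w'$ is fixed by conjugation and has sum zero on every block. By Dirichlet's unit theorem, it lies in the real span of the vectors $\log|u|$ with $u\in O^*$.

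Let $\Pi$ be an integer matrix that is a positive multiple of the orthogonal projection onto $\Lambda^\perp$. It commutes with $\Gamma$ and annihilates $\Lambda$. So for $u\in O^*$, the vector $u^\Pi=(\prod_ku_k^{\Pi_{ik}})_i$ is a unit of $O$ lying in $G$, and $\log|u^\Pi|=\Pi\log|u|$. Since $w''\in\Lambda^\perp$, it lies in the real span of these vectors as well.

A fixed power of every $u^\Pi$ belongs to $\mathcal G$. Rounding again gives units $u_n\in\mathcal G$ with $\log|u_n|=nw''+O(1)$. Put $g_n=(q+1)^{y_n}u_n$. Its coordinates are algebraic integers whose conjugates have modulus $\exp(O(n))$, which bounds their height. ∎

**Theorem 4.** *For a diagonalizable invertible rational matrix $A$, the following are equivalent.*

1. *$A$ has no clock.*
2. *For every $P$, the loop is nonterminating over $\mathbb Z$ if and only if $E\cap M\ne\emptyset$.*
3. *For every $P$, if some integer input is eventually nonterminating, then some integer input is nonterminating.*

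*Proof.* Lemma 6 shows that (2) implies (3). If $A$ has a clock, take the conditions $P_0>0$ and $R^2>0$ from Lemma 3. No integer point satisfies them, yet $X_0$ is eventually nonterminating. So (3) implies (1).

Assume (1). One direction of (2) is Lemma 6. For the other, let $x\in E\cap M$. We first move $x$ so that certain cancellations become impossible, and then apply $g_n$.

*Choice of a valuation vector.* Let $\mathcal E$ be the finite set of differences $e=c-c'$ such that $c,c'$ lie in a common $C(p,x)$ and $\gamma^e$ is circular. Let $V$ be the space of real vectors that are orthogonal to $\Lambda$ and vanish on the neutral blocks. It is defined over $\mathbb Q$.

No $e\in\mathcal E$ is orthogonal to $V$. Otherwise a positive multiple of $e$ would be congruent modulo $\Lambda$ to an integer vector supported on the neutral blocks. A power of $\gamma^e$ would then be a circular product of powers of roots of neutral factors, and $A$ would have a clock.

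The vector $w'$ lies in $V$ and is positive outside the neutral blocks. Perturb it to a rational point of $V$ off the hyperplanes $e^\perp$, and scale. This gives an integer vector $y\ge0$, orthogonal to $\Lambda$, with $e\cdot y\ne0$ for all $e\in\mathcal E$.

*Moving $x$.* Choose a prime $\mathfrak P$ of $\Omega$ above a rational prime that splits completely. We require that $q(q+1)$, all $\gamma_i$ and all nonzero $p_c(x)$ be units at $\mathfrak P$. Let $\pi$ generate a positive power of $\mathfrak P$, and define $g$ by formula (1) with $D$ trivial.

Then $g\in G\cap O$ is invertible modulo $q$, and its vector of valuations at $\mathfrak P$ is a positive multiple of $y$. Replace $g$ by a power lying in $\mathcal G$, and put $x'=gx\in E\cap M$. We have $C(p,x')=C(p,x)$, and for $c,c'$ in this set,
$$c-c'\in\mathcal E\ \Longrightarrow\ v_{\mathfrak P}(p_c(x'))\ne v_{\mathfrak P}(p_{c'}(x')).\tag{2}$$

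We show that $g_nx'\in M$ is nonterminating for all large $n$. Fix $p\in\mathcal P$. Put $C=C(p,x')$, and let $r=|\gamma^c|$ for $c\in C$. For $j\ge0$,
$$p(\gamma^jg_nx')=\sum_ct_c,\qquad t_c=p_c(x')\,(\gamma^jg_n)^c .$$
By Lemma 8, the nonzero $t_c$ lie in a fixed finitely generated group, have height $O(n+j)$, and satisfy $|t_c|\asymp|\gamma^c|^{n+j}$. All implied constants are independent of $n$ and $j$.

*No leading subsum vanishes.* Suppose a nonempty subsum of $\sum_{c\in C}t_c$ is zero, and take a minimal one. Its least valuation at $\mathfrak P$ is attained at two classes $c\ne c'$. The coordinates of $\gamma$ and $g_n$ are units at $\mathfrak P$, so formula (2) shows that $e=c-c'\notin\mathcal E$.

Thus $\gamma^e$ is neither circular nor a root of unity. So $|\sigma(\gamma^e)|\ne1$ for some $\sigma\in\Gamma$. By Lemma 8,
$$|\sigma(t_c/t_{c'})|\asymp|\sigma(\gamma^e)|^{n+j}.$$
By Lemma 7(1), however, $t_c/t_{c'}$ lies in a fixed finite set of nonzero numbers. Hence $n+j$ is bounded. For large $n$, therefore, no such subsum vanishes for any $j\ge0$.

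*Positivity.* The sum $\sum_{c\in C}t_c$ equals $L_{p,x'}(\gamma^jg_n)$. It is nonnegative, because $x'\in E$ and $\gamma^jg_n\in G^0$. By Lemma 7(2), for each $\varepsilon>0$ it is at least $\kappa_\varepsilon\,(r\exp(-\varepsilon))^{n+j}$, with $\kappa_\varepsilon>0$.

The other terms are $O((\theta r)^{n+j})$ for some $\theta<1$. Choose $\varepsilon$ with $\exp(-\varepsilon)>\theta$. Then for large $n$ we have $p(\gamma^jg_nx')>0$ for every $j\ge0$. As $\mathcal P$ is finite, one $n$ serves for all $p$. ∎

Theorem 4 and Lemma 5 give the following.

**Theorem 5.** *If $A$ is invertible and diagonalizable, has no clock and satisfies $\rho(A)\le1$, then* `IntegerTermination` *halts. It returns "terminating" if and only if $\mathtt{P_1}$ terminates over $\mathbb Z$.*

**Corollary 2.** *Let $N\ge2$, and let $A$ be an integer matrix with no scalar positive power, whose characteristic polynomial is irreducible with doubly transitive Galois group. Then $\mathrm{Term}(A)$ is decidable. The proportion of such matrices among the integer matrices with entries in $[-H,H]$ tends to $1$ as $H\to\infty$.*

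*Proof.* By double transitivity, the only $\Gamma$-stable subspaces of $\mathbb Q^N$ are $0$, the line through $(1,\dots,1)$, its orthogonal complement and the whole space. If $\Lambda$ spanned one of the last two, all $\lambda_i/\lambda_j$ would be roots of unity, and a power of $A$ would be scalar. So $\rho(A)\le1$, and Theorem 5 applies.

By the quantitative Hilbert irreducibility theorem [4], the Galois group is $S_N$ for a proportion of matrices tending to $1$. A root of unity $\lambda_i/\lambda_j$ has degree at most $N^2$, and hence bounded order. So the invertible matrices with a scalar power lie in a proper algebraic subset, which has density zero. ∎

**Corollary 3.** *Let $A$ be a diagonalizable invertible rational matrix with $\rho(A)\le1$, all of whose eigenvalues have degree at most $N-10$. Then $\mathrm{Term}(A)$ is decidable if and only if $A$ has no clock.*

*Proof.* If there is no clock, apply Theorem 5. If there is a contracting factor, apply Theorem 3. Otherwise the clock is a product of neutral factors. Each neutral factor contributes an independent relation, so there is only one. It has degree at most $N-10$, and the other factors are expanding. Theorem 3 applies again. ∎

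**Example 2.** Let $A_t$ be the direct sum of the companion matrix of $x^2-tx+1$ and the diagonal matrix of the first ten primes.

- For $t=3$ and $t=7/2$, we have $\rho=1$ and no clock, so $\mathrm{Term}(A_t)$ is decidable.
- For $t=5/2$, the factor $x-\frac12$ is a clock, so the problem is undecidable.
- For $t=6/5$, the quadratic factor is a clock, so the problem is undecidable, although no eigenvalue has modulus less than $1$.

## 4 Conjecture

Both of our bounds on $\rho$ are tied to Diophantine problems.

Hilbert's tenth problem over $\mathbb Q$ cannot be avoided in Theorem 1. For $A=2I_N$ we have $\rho=N-1$, and $E$ is a cone. By Theorem 4, the loop is nonterminating exactly when $E$ has a rational point. Lagrange's four-square theorem turns this into a polynomial equation over $\mathbb Q$. So any proof of undecidability for all matrices with large $\rho$ also proves undecidability over $\mathbb Q$.

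On the other side, $I_2$ and $2I_3$ both have $\rho=2$. Consider the conditions $1-f(x_1,x_2)^2>0$ and $x_3^2(1-F(x_1,x_2,x_3)^2)>0$, where $F$ is the homogenization of an integer polynomial $f$. They show that extending Theorem 5 to $\rho=2$ would decide the existence of both integer and rational points on plane curves.

For $\rho=2$, the quotient of $K_{\mathbb R}^*$ by $G^0$ is a surface. So only points on curves and in two-dimensional regions are involved. This suggests the following statement, which we have not proved and do not use.

**Conjecture.** $\mathrm{Term}(A)$ is decidable for every diagonalizable invertible integer matrix with $\rho(A)=2$.

## 5 Conclusion

By (H3), the undecidability theorem of Xia and Zhang extends from their matrix to every invertible rational matrix with at least $30$ independent multiplicative relations. Without (H3), it extends to the matrices of Theorems 2 and 3. It does not extend to diagonalizable matrices with no clock and at most one relation, and these include almost all integer matrices.

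Three cases remain open, except where Theorems 1–3 apply: matrices with $2\le\rho\le29$, non-diagonalizable matrices with $\rho=1$, and matrices with $\rho\le1$ that have a clock and an eigenvalue of degree greater than $N-10$.
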